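# CROSSING OF STABLE DISTRIBUTIONS WITH A COMMON INDEX AND EXACT REDUCTION OF SECOND ORDER STOCHASTIC DOMINANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second order stochastic dominance constraint consists of a continuum of inequalities. For skewed stable returns the functions in these inequalities have no closed form, and simulations show that they can cross. We prove that two stable distribution functions with a common index $\nu\in(0,2)$ cross at most twice whenever their left and right tails are ordered in opposite ways. This covers every pair with a common index in which neither law is a convolution factor of the other. For $1<\nu<2$ the bound is attained, and it fails without the condition on the tails.

For $1<\nu<2$ we deduce a complete description of second order dominance between stable laws with a common index. It is decided by the tails, the means and at most one threshold. In convex portfolio problems with nondegenerate stable returns and a stable benchmark of the same index with a heavy left tail, the constraint reduces exactly to a tail inequality and at most one shortfall inequality, provided that the optimal portfolio has a larger mean than the benchmark. We also give an explicit truncation interval and, for mean maximization with independent assets, a parametric estimate of the optimal value with rate $N^{-1/2}$.

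*Mathematics Subject Classification.* Primary 60E07, 60E15; Secondary 90C15.

*Key words and phrases.* Stable distributions; crossing; second order stochastic dominance constraints; quantiles; variation diminishing property.

## 1. Introduction

Let $\xi$ be an integrable $n$-dimensional random vector of returns, $Y$ an integrable benchmark return, $X\subset\mathbb R^n$ a set of portfolios and $g_0$ a real function on $X$. For a random variable $Z$, let $F_Z$ and $Q_Z$ be its distribution and quantile functions, and put
$$F_Z^{(2)}(u)=\int_{-\infty}^uF_Z(y)\,dy=\mathsf E(u-Z)^+ .$$
We write $Z\succeq_2Y$ if $F_Z^{(2)}\le F_Y^{(2)}$ everywhere. For $I\subset\mathbb R$ and $X'\subset X$, let
$$X_I=\{x\in X:\ F^{(2)}_{x^\top\xi}(u)\le F^{(2)}_Y(u)\text{ for all }u\in I\},\qquad \varphi(X')=\inf_{X'}g_0. \tag{1}$$
The problem with a second order dominance constraint is to find $\varphi(X_{\mathbb R})$. Following Dentcheva and Ruszczyński [1], it is usually relaxed by replacing $\mathbb R$ with a compact interval.

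Kaňková and Omelchenko [3] examined this problem for stable returns and met three difficulties. Their simulations showed that the functions $F^{(2)}$ of stable portfolios cross. No rule was available for choosing the interval. Their convergence rate required a moment of order greater than two. The aim of this paper is to determine the crossings that matter for dominance, and to use the answer on the other two difficulties.

Stable laws with the same index and skewness form a location-scale family, so their comparison is elementary. Ortobelli, Lando, Petronio and Tichý [9] showed the role of the tails in dominance between stable laws and introduced other orders for dispersion and asymmetry. Liu and Mao [8, Proposition 14] characterize first order dominance of stable portfolios by the two tail constants, for an index below one and no relative shift. Simon [13] ordered powers of one-sided stable variables. We know of no earlier sharp crossing theorem that allows different skewness parameters, scales and shifts together. The usual route to one, the convex transform order of van Zwet [15], is not available (Remark 3 in Section 4.1).

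Several ideas in the proof come from earlier work. The factorization into exponential variables and an exponential mixture was used by Simon [14] and Kwaśnicki [7] to prove that stable densities are bell-shaped. The device of dividing a transform by a pair of conjugate zeros appears in [6]. Lemma 3 is a form of a property found by Yamazato [16]. Deducing dominance from crossing patterns goes back to Karlin and Novikoff [5]. Yu [17] passes from small to large changes of parameters in a crossing problem for gamma sums, by a different argument.

Section 2 contains auxiliary assertions. The crossing theorem is proved in Section 3. Section 4 treats dominance, the relaxation and estimates, and Section 5 concludes.

## 2. Definitions and Auxiliary Assertions

Fix $\nu\in(0,2)$. Let $A,A'$ be independent stable variables with Lévy measure $y^{-1-\nu}dy$ on $(0,\infty)$, normalized so that, for $\operatorname{Re}z\le0$,
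$$\log\mathsf Ee^{zA}=\Gamma(-\nu)(-z)^\nu\quad(\nu\ne1),\qquad \log\mathsf Ee^{zA}=-z\log(-z)\quad(\nu=1). \tag{2}$$
The left tail of $A$ decays faster than exponentially, $A>0$ if $\nu<1$, and $\mathsf EA=0$ if $\nu>1$. Every nondegenerate stable law of index $\nu$ is the law of
$$Z=\mu+aA-bA',\qquad a,b\ge0,\quad a+b>0. \tag{3}$$
We call $a$ and $b$ the right and left *tail scales*. For the law $S_\nu(\sigma,\beta,\cdot)$ they equal $c_\nu\sigma(1\pm\beta)^{1/\nu}$, where $c_\nu>0$ depends only on $\nu$. We use the following standard facts [11, 16, 18].

- **S.1** The density $f$ of $Z$ is smooth and unimodal. It is positive on $\mathbb R$ if $\nu\ge1$ or $ab>0$, and real-analytic if $\nu\ge1$. For $a,b>0$, the functions $F_Z$ and $Q_Z$ are jointly smooth in their argument and $(a,b)$.
- **S.2** $|x|^{1+\nu}f(x)$ tends to $a^\nu$ at $+\infty$ and to $b^\nu$ at $-\infty$.
- **S.3** The quantities $a^\nu$ and $b^\nu$ add under convolution. Increasing the tail scales therefore amounts to adding an independent stable variable.

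A continuous function on an interval is *quasi-convex* if it is first nonincreasing and then nondecreasing. Either part may be empty. This property passes to continuous pointwise limits. A smooth quasi-convex function has a nonnegative second derivative at every critical point.

Let $\mathcal V$ be the class of bounded piecewise continuous functions $h$ on $\mathbb R$ that are nonpositive on some interval, possibly empty or unbounded, and nonnegative outside it. Equivalently, $h$ never takes the strict signs $-,+,-$ at three increasing points. A bounded continuous pointwise limit of members of $\mathcal V$ belongs to $\mathcal V$.

Let $Z_1,Z_2$ be of the form (3), with positive densities, distribution functions $F_i$ and quantile functions $Q_i$. Then $Q_1(p)-Q_2(p)$ has the sign of $F_2-F_1$ at $Q_2(p)$. Hence
$$Q_1-Q_2\text{ is quasi-convex}\iff F_2-F_1\in\mathcal V\text{ for all }\mu_1,\mu_2. \tag{4}$$

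Let $\mathbf e$ be a standard exponential variable. A *Pólya variable* is a finite sum of independent variables, each of which is constant, normal, or distributed as a real multiple of $\mathbf e$. An *exponential mixture* is a variable $T\mathbf e$, with $T$ real and independent of $\mathbf e$. It is *simple* if $T$ takes finitely many values, all nonzero. Every exponential mixture is a weak limit of simple ones, which can be chosen positive if $T\ge0$.

**Lemma 1** (see [4]). *If $h\in\mathcal V$ and $\Pi$ is a Pólya variable, then $\mathsf Eh(\cdot-\Pi)\in\mathcal V$. The same holds for the subclass of functions that are first nonnegative and then nonpositive.*

*Proof.* For $\Pi=\mathbf e/\theta$ with $\theta>0$, the new function has the sign of $\int_{-\infty}^xh(y)e^{\theta y}dy$. This integral starts from zero and rises or falls according to the sign of $h$, which gives both assertions. The case $\theta<0$ is symmetric. Sums follow by iteration, and normal summands by the central limit theorem. □

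Let $\mathcal T$ be the class of nondecreasing functions $\Phi$ on $\mathbb R$ with $t\Phi(t)\ge0$ and $\int|\Phi(t)|(1+|t|)^{-3}dt<\infty$. It is closed under addition. For $z\in i\mathbb R\setminus\{0\}$ put
$$M_\Phi(z)=\exp\int_{\mathbb R}\Big(\frac1{t-z}-\frac{t+z}{1+t^2}\Big)\Phi(t)\,dt .$$
Inserting $\Gamma(1+\nu)y^{-1-\nu}=\int_0^\infty e^{-ty}t^\nu dt$ in the Lévy–Khintchine formula gives, for some $C>0$ and $c\in\mathbb R$,
$$\mathsf Ee^{zZ}=Ce^{cz}M_{\Phi_Z}(z),\qquad \Phi_Z(t)=\frac{a^\nu(t^+)^\nu-b^\nu(t^-)^\nu}{\Gamma(1+\nu)}. \tag{5}$$

**Lemma 2** (cf. [7, 14]). *Let $\Phi\in\mathcal T$ and $\Phi_j=\max\{-j,\min\{\Phi,j\}\}\mathbf 1_{\{|t|>1/j\}}$. Then*

1. *$M_{\Phi_j}\to M_\Phi$ pointwise, and $|M_{\Phi_j}|\le\max\{1,|M_\Phi|\}$;*
2. *$M_{\Phi_j}(z)=C_j\mathsf Ee^{z(\Pi_j+W_j)}$, where $C_j>0$, $\Pi_j$ is a Pólya variable and $W_j$ is an independent exponential mixture. If $\Phi=0$ on $(-\infty,0)$, then $W_j\ge0$.*

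*In particular, $A$ is a weak limit of such sums $\Pi_j+W_j$ with $W_j$ simple and positive.*

*Proof.* The kernel in $M_\Phi$ is bounded in $t$ and is $O(|t|^{-3})$, which gives the convergence. For $z=iy$ its real part has the sign of $t(1-y^2)$. Hence $|M_{\Phi_j}|$ lies between $1$ and $|M_\Phi|$.

Up to a factor $Ce^{cz}$, the kernel in $M_{\Phi_j}$ may be replaced by $(t-z)^{-1}-t^{-1}$. On $(0,\infty)$ split $\Phi_j$ into its integer and fractional parts. The integer part is a.e. a finite sum of indicators of half-lines $(\theta,\infty)$ with $\theta>0$. Each contributes the factor $\theta/(\theta-z)=\mathsf Ee^{z\mathbf e/\theta}$.

To the fractional part we apply Steutel's theorem [12, Chapter 9]: if $0\le\chi\le1$ and $\int_0^1\chi(t)t^{-1}dt<\infty$, then
$$\exp\int_0^\infty\Big(\frac1{t-z}-\frac1t\Big)\chi(t)\,dt=\mathsf Ee^{zT\mathbf e}\quad\text{for some }T\ge0 .$$
The negative half-line is treated in the same way. Finally, given $T_1,T_2\ge0$, the law of $T_1\mathbf e_1-T_2\mathbf e_2$ is a mixture of the laws of $T_1\mathbf e$ and $-T_2\mathbf e$. This proves assertion 2.

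For $\Phi=\Phi_A$, formula (5) and the convergence hold at $z=0$ too, because $\Phi_A(t)/t$ is integrable near zero. So the constants $C_j$ converge to $1/C$, and the last assertion follows. □

Let $n_\varepsilon$ be the density of $\varepsilon\mathcal N$, where $\mathcal N$ is an independent standard normal variable and $\varepsilon>0$.

**Lemma 3** (cf. [16]). *If $f$ is the density of $A+\varepsilon\mathcal N$, then $(f'/f)^+$ is nonincreasing.*

*Proof.* It suffices to show that, for every $\theta>0$, the function $f'-\theta f$ is first nonnegative and then nonpositive. By Lemmas 1 and 2, we may replace $A$ by a simple positive exponential mixture with density $g$. Then
$$\frac{f'(x)-\theta f(x)}{n_\varepsilon(x)}=g(0)+\int_0^\infty(g'-\theta g)(y)\,\frac{n_\varepsilon(x-y)}{n_\varepsilon(x)}\,dy .$$
Since $g'-\theta g<0$, the right-hand side decreases in $x$. □

## 3. Crossing

**Theorem 1.** *Let $Z_1,Z_2$ be nondegenerate stable variables with a common index $\nu\in(0,2)$ and arbitrary shifts. If*
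$$a_1\ge a_2,\qquad b_1\le b_2, \tag{6}$$
*then $Q_1-Q_2$ is quasi-convex on $(0,1)$ and $F_2-F_1\in\mathcal V$. In particular, $F_2-F_1$ changes sign at most twice.*

*If, moreover, $\nu\ge1$ and $(a_1,b_1)\ne(a_2,b_2)$, then the monotonicity of $Q_1-Q_2$ is strict on both parts, and $F_2-F_1$ has at most two zeros.*

By S.3, if neither law is a convolution factor of the other, then (6) holds after a suitable numbering.

We first prove the theorem when only one tail scale changes. We then treat an infinitesimal change of both scales, and finally combine the two results.

### 3.1. Change of One Tail

**Proposition 1.** *Let all four tail scales be positive. If $a_1>a_2$ and $b_1=b_2$, or if $a_1=a_2$ and $b_1<b_2$, then $Q_1-Q_2$ is quasi-convex.*

*Proof.* The second case is the first one applied to $-Z_2,-Z_1$. In the first case we show $F_2-F_1\in\mathcal V$ and use (4).

By a passage to the limit, we may replace $A$ with $B=A+\varepsilon\mathcal N$. By Lemmas 1 and 2, we may replace the common term $b_1A'$ with a variable having density
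$$g(u)=\sum_jc_je^{-s_ju},\qquad u>0,$$
where the sum is finite and $c_j,s_j>0$.

Put $\sigma=a_1/a_2>1$. After a common translation, the distribution functions of $\mu_2+a_2B$ and $\mu_1+a_1B$ are $F(x)$ and $F(x/\sigma)$. The function $k(x)=F(x)-F(x/\sigma)$ has the sign of $x$. We must show that
$$h(x)=\int_0^\infty k(x+u)g(u)\,du$$
belongs to $\mathcal V$. Write $f=F'$, and $\kappa=-k$ on $(-\infty,0]$.

*Step 1: $(\kappa'/\kappa)^+$ is nonincreasing on $(-\infty,0)$.* By Lemma 3 there is a point $M$ such that $f'>0$ and $f$ is log-concave on $(-\infty,M)$, while $f'\le0$ on $[M,\infty)$. It suffices to show that $(\log\kappa)''(x)\le0$ whenever $\kappa'(x)>0$.

Suppose that $x/\sigma<M$. Near $x$, the function $\kappa$ is the integral over $t$ of the jointly log-concave function $f(t)\mathbf 1_{\{x<t<x/\sigma,\ t<M\}}$. Marginals of log-concave functions are log-concave [10], so the claim holds.

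Suppose that $x/\sigma\ge M$. The inequality $\kappa'(x)>0$ gives $f(x/\sigma)>f(x)$, so $x<M$. Hence $\kappa''(x)=\sigma^{-2}f'(x/\sigma)-f'(x)<0$, and the claim holds again.

*Step 2.* Clearly $h>0$ on $[0,\infty)$. For $x<0$ we have $h=R-S$, where
$$R(x)=\int_0^\infty k(y)g(y-x)\,dy,\qquad S(x)=\int_0^{-x}\kappa(x+u)g(u)\,du .$$
We show that every critical point of $S/R$ is a strict local maximum. Then $\{h<0\}=\{S/R>1\}$ is an interval, as required.

The function $R$ is a positive combination of the functions $e^{s_jx}$, so it is increasing and log-convex. Let $x$ be a critical point, and put
$$\theta=\frac{R'(x)}{R(x)}=\frac{S'(x)}{S(x)}>0,\qquad w=-g'-\theta g .$$
Since $g$ is log-convex, $w/g$ is nonincreasing. Also
$$0=R'(x)-\theta R(x)=\int_0^\infty k(y)w(y-x)\,dy .$$
Therefore $w\ge0$ on $[0,-x]$.

Since $\kappa(0)=0$, we have $S'(x)=\int_0^{-x}\kappa'(x+u)g(u)\,du$. This is positive, so $\kappa'>0$ somewhere in $(x,0)$. By Step 1, $\rho:=\kappa'(x)/\kappa(x)>0$ and $\kappa'\le\rho\kappa$ on $[x,0]$.

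Integration by parts gives the identity
$$S'(x)-\theta S(x)=-g(0)\kappa(x)+\int_0^{-x}\kappa(x+u)w(u)\,du. \tag{7}$$
With $\theta$ fixed, it holds for all negative $x$, and both sides vanish at the critical point. In particular $w\not\equiv0$, so the analytic function $w$ is positive a.e. on $[0,-x]$. Differentiate (7) and subtract $\rho$ times (7). At the critical point this gives
$$S''(x)-\theta S'(x)=\int_0^{-x}(\kappa'-\rho\kappa)(x+u)\,w(u)\,du<0 .$$
The inequality is strict because $\kappa'(0)<0=\kappa(0)$. Thus $(\log S)''(x)<0\le(\log R)''(x)$. □

### 3.2. Infinitesimal Change of Both Tails

Let $Q(p;a,b)$ be the quantile function of $Z=aA-bA'$, where $a,b>0$. Let $F$ and $f$ be its distribution function and density. Define
$$r(x)=a\,\partial_aQ(p;a,b)\big|_{p=F(x)},\qquad r_\lambda(x)=r(x)-\lambda x .$$
Since $Q$ is homogeneous of degree one in $(a,b)$, we have $b\,\partial_bQ=x-r(x)$ at $p=F(x)$.

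**Proposition 2.** *Let $\nu\ne1$. Then $r''(x)\ge0$ at every point where $0\le r'(x)\le1$.*

*Proof.* By Proposition 1, the functions $r_0$ and $r_1$ are limits of quasi-convex difference quotients, so they are quasi-convex. This settles the points where $r'\in\{0,1\}$. Put $\gamma=\nu-1$.

*Step 1: if $0<\lambda<1$ and $m\gamma>0$, then $h=(r_\lambda+m)f$ belongs to $\mathcal V$.*

The function $-h$ is the derivative at $s=0$ of the distribution function of $ms+e^{(1-\lambda)s}aA-e^{-\lambda s}bA'$. By (2) and Fourier inversion,
$$h(x)=\frac1{2\pi}\int_{\mathbb R}e^{-iyx}\Lambda(iy)\,\mathsf Ee^{iyZ}\,dy, \tag{8}$$
where
$$\Lambda(z)=m-\nu\Gamma(-\nu)\big[(1-\lambda)a^\nu(-z)^\gamma+\lambda b^\nu z^\gamma\big].$$
For $\operatorname{Im}z>0$ we have $(-z)^\gamma=e^{-i\pi\gamma}z^\gamma$. So the bracket is a positive multiple of $e^{-i\gamma\omega}z^\gamma$ for some $\omega\in(0,\pi)$. Both $\Gamma(-\nu)$ and $m$ have the sign of $\gamma$. Consequently
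$$\Lambda(z)=m\big(1-(z/\zeta)^\gamma\big)\quad\text{for some }\zeta\text{ with }\arg\zeta=\omega .$$
The function
$$\Psi(z)=\frac{\Lambda(z)}{(z-\zeta)(z-\bar\zeta)}$$
is holomorphic in the upper half-plane. It is continuous and nonzero on the closed half-plane with $0$ removed.

Near $0$, the values of $\Psi$ avoid the negative real axis. Take the continuous branch of $\arg\Psi$ that is principal there. It is bounded, because $\Psi$ behaves like a power at $0$ and at $\infty$. For $t>0$,
$$\operatorname{Im}\Lambda(t)>0,\qquad \cot\arg\Lambda(t)=\frac{(t/|\zeta|)^{-\gamma}-\cos\gamma\omega}{\sin\gamma\omega}.$$
The last expression decreases in $t$ for either sign of $\gamma$. The same formulas hold for $\overline{\Lambda(-t)}$, with $\pi-\omega$ in place of $\omega$. The denominator of $\Psi$ is positive on $\mathbb R$. Hence $\eta(t)=\pi^{-1}\arg\Psi(t)$ is bounded, nondecreasing and has the sign of $t$, so $\eta\in\mathcal T$.

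A bounded harmonic function is the Poisson integral of its boundary values. Applied to $\arg\Psi$, this gives $\Psi(z)=Ce^{cz}M_\eta(z)$. Together with (5) and conjugation, we obtain, with new constants $C>0$ and $c\in\mathbb R$,
$$\Lambda(z)\,\mathsf Ee^{zZ}=Ce^{cz}(z-\zeta)(z-\bar\zeta)M_{\Phi_Z+\eta}(z),\qquad z\in i\mathbb R\setminus\{0\}. \tag{9}$$

The quadratic factor corresponds to the operator $(\partial+\zeta)(\partial+\bar\zeta)$, which multiplies $e^{-tx}$ by $|t-\zeta|^2>0$. If $g$ is the density of a simple exponential mixture, then
$$(\partial+\zeta)(\partial+\bar\zeta)g=g_1+c_0\delta_0+c_1\delta_0',$$
where $g_1\ge0$ is bounded and $c_0,c_1$ are real. This distribution is the limit of the functions that equal $c_0j/2+c_1j^2$ on $[-1/j,0)$, equal $c_0j/2-c_1j^2$ on $[0,1/j]$, and equal $g_1$ elsewhere. All of these belong to $\mathcal V$. By Lemma 1, the convolution of this distribution with $n_\varepsilon$ and with the law of any Pólya variable belongs to $\mathcal V$. By weak convergence, the same is true for an arbitrary exponential mixture.

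By Lemma 2, the inverse transform of
$$e^{\varepsilon^2z^2/2}(z-\zeta)(z-\bar\zeta)M_{(\Phi_Z+\eta)_j}(z)$$
therefore belongs to $\mathcal V$. We have $|M_{\Phi_Z+\eta}(iy)|=O(1+|y|^\gamma)$ with $\gamma>-1$. So dominated convergence lets us send $j\to\infty$, and then $\varepsilon\to0$. By (8) and (9), $h\in\mathcal V$.

*Step 2: the case $\nu<1$.* Since $A,A'>0$, the quantile $Q$ increases with $a$ and decreases with $b$. Thus $r_\lambda=(1-\lambda)r_0+\lambda r_1\ge0$, and the conclusion of Step 1 is trivial for $m\ge0$. It therefore holds for every $m$, so $r_\lambda$ is quasi-convex. Taking $\lambda=r'(x)$ gives $r''(x)\ge0$.

*Step 3: the case $\nu>1$.* For $0<\lambda<1$ and $x_1<x_2<x_3$, Step 1 gives
$$r_\lambda(x_2)\le\max\{r_\lambda(x_1),r_\lambda(x_3)\}\quad\text{whenever this maximum is negative.} \tag{10}$$
The function $r$ is analytic by (8). Differentiating $F(x)=\mathsf EF_{-bA'}(x-aA)$ in $a$ shows that $r(Z)=\mathsf E[aA\mid Z]$. Hence $\mathsf Er_\lambda(Z)=0$ for every $\lambda$. For large $u$,
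$$2\,\mathsf E[r_{1/2}(Z);Z>u]=\mathsf E[Z+2bA';Z>u]\ge\tfrac u2P(Z>u)-2b\,\mathsf E\big[|A'|;\,4bA'<-u\big]>0,$$
by S.2 and the light left tail of $A'$. So $r_{1/2}$ takes positive values arbitrarily far to the right and, by symmetry, arbitrarily far to the left. Having mean zero, it also takes negative values. Thus $r$ is not affine, and by (10) the function $r_{1/2}$ attains a negative minimum. The open set
$$U=\{x:\ 0<r'(x)<1,\ r(x)-xr'(x)<0\}$$
is therefore nonempty.

Each $x\in U$ is a critical point of $r_{r'(x)}$ with a negative value, so (10) gives $r''\ge0$ on $U$. By analyticity, $r$ is strictly convex on each component of $U$. Hence each $x\in U$ is a strict local minimizer of $r_{r'(x)}$, and by (10) it is a global one.

Let $(x_-,x_+)$ be a component of $U$. If $x_-$ is finite, then by continuity it minimizes $r_{r'(x_-)}$. This function is nonconstant and has mean zero, so its minimum is negative. Since $x_-\notin U$ and $r'$ increases on the component, $r'(x_-)=0$. The quasi-convexity of $r_0$ now gives $r'\le0$ on $(-\infty,x_-]$. Likewise, $r'\ge1$ on $[x_+,\infty)$ if $x_+$ is finite. So every point with $0<r'<1$ lies in $U$. □

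### 3.3. Proof of Theorem 1

Assume first that $\nu\ne1$. Put $q=\partial_pQ$. Fix $p\in(0,1)$ and define
$$L(\tau)=\log q(p;e^\tau,1),\qquad G(\tau)=\partial_p\log q(p;e^\tau,1).$$
By homogeneity, $\log q(p;a,b)=\log b+L(\log(a/b))$. Let $p_M(\tau)$ be the value of the distribution function of $e^\tau A-A'$ at a fixed mode. Since $G=-f'/f^2$ at the $p$-quantile, we have $G(\tau)\le0$ if $p<p_M(\tau)$, and $G(\tau)\ge0$ if $p>p_M(\tau)$.

The *slope* of an interval $[s,t]$, $s<t$, is $(L(t)-L(s))/(t-s)$. We record three facts.

**(a)** *If $0\le L'(\tau)\le1$, then $G'(\tau)\ge0$.* Indeed, $L'=r'$ and $G'=q\,r''$ at the $p$-quantile, so this is Proposition 2.

**(b)** *If $[s,t]$ has slope $0$ or $1$, then $G(t)\ge G(s)$.* By Proposition 1, the functions
$$Q(\cdot\,;e^t,1)-Q(\cdot\,;e^s,1)\qquad\text{and}\qquad Q(\cdot\,;e^t,1)-Q(\cdot\,;e^t,e^{t-s}) \tag{11}$$
are quasi-convex. If the slope is $0$, then $p$ is a critical point of the first. If it is $1$, then $p$ is a critical point of the second. In both cases the second derivative at $p$ equals $e^{L(t)}(G(t)-G(s))$.

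**(c)** *If $[s,t]$ has negative slope, then $p<p_M(s)$. If its slope exceeds $1$, then $p>p_M(t)$.* Adding an independent nondegenerate stable variable strictly lowers the maximum of a stable density. By S.3, the first function in (11) therefore has a positive derivative at $p_M(s)$, and the second has a negative derivative at $p_M(t)$. A negative slope means that the first has a negative derivative at $p$. A slope above $1$ means that the second has a positive derivative at $p$. Quasi-convexity gives the claim.

We now prove that
$$G(t)\ge G(s)\quad\text{whenever the slope of }[s,t]\text{ lies in }[0,1]. \tag{12}$$
Suppose that this fails for $[s_0,t_0]$, and put $\delta=(G(s_0)-G(t_0))/(t_0-s_0)>0$. Call a subinterval $[s,t]$ *bad* if its slope lies in $[0,1]$ and $G(s)-G(t)\ge\delta(t-s)$.

Bad intervals cannot be arbitrarily short, since at an accumulation point we would have $0\le L'\le1$ and $G'\le-\delta$, contrary to (a). By compactness there is a shortest bad interval $[s,t]$. By (b), its slope lies in $(0,1)$. For $\tau\in(s,t)$ put
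$$\underline L(\tau)=\max\{L(s),\,L(t)-(t-\tau)\}\ \le\ \overline L(\tau)=\min\{L(t),\,L(s)+(\tau-s)\}.$$
If $\underline L(\tau)\le L(\tau)\le\overline L(\tau)$, then both $[s,\tau]$ and $[\tau,t]$ have slopes in $[0,1]$. One of them is then bad, contrary to minimality. By continuity, two possibilities remain.

- *$L<\underline L$ on $(s,t)$.* Then $[s,\tau]$ has negative slope for $\tau$ near $s$, and $[\tau,t]$ has slope above $1$ for $\tau$ near $t$. By (c), $G(s)\le0\le G(t)$. So $[s,t]$ is not bad.
- *$L>\overline L$ on $(s,t)$.* Take $\tau=s+L(t)-L(s)\in(s,t)$. Then $[\tau,t]$ has negative slope and $[s,\tau]$ has slope above $1$. By (c), $p<p_M(\tau)<p$.

Both possibilities are contradictory, which proves (12).

Now let $a_1>a_2>0$ and $0<b_1<b_2$. Put $\tau_i=\log(a_i/b_i)$ and
$$\ell(p)=\log\frac{Q_1'(p)}{Q_2'(p)}=\log\frac{b_1}{b_2}+L(\tau_1)-L(\tau_2).$$
The slope of $[\tau_2,\tau_1]$ lies in $[0,1]$ exactly when $\log(b_1/b_2)\le\ell(p)\le\log(a_1/a_2)$. At all such $p$, relation (12) gives $\ell'(p)\ge0$. This band contains zero in its interior, so $\ell$ cannot pass from a positive value to a negative one. Hence $Q_1-Q_2$ is quasi-convex, and $F_2-F_1\in\mathcal V$ by (4).

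The other cases of (6) follow by weak convergence. So does the case $\nu=1$, because suitably shifted versions of $A$ converge in law as $\nu\to1$.

Finally, let $\nu\ge1$. If $Q_1-Q_2$ is constant on an interval, analyticity shows that the two laws are translates. Then $(a_1,b_1)=(a_2,b_2)$. This proves the last assertion. □

## 4. Analysis of the Dominance Constraints

Throughout this section, $1<\nu<2$.

### 4.1. Dominance between Stable Distributions

Let $Z,Y$ be nondegenerate stable variables of index $\nu$, with tail scales $a_Z,b_Z$ and $a_Y,b_Y$. Put
$$d=\mathsf EZ-\mathsf EY,\qquad D=F_Y^{(2)}-F_Z^{(2)},\qquad \Delta=Q_Z-Q_Y-d .$$
The function $\Delta$ depends only on $\nu$ and the four tail scales.

**Theorem 2.** *Exactly one of the following cases occurs.*

1. *$b_Z>b_Y$, or $b_Z=b_Y=0$ and $a_Z>a_Y$. Then $Z\succeq_2Y$ fails for every $d$.*
2. *$b_Z\le b_Y$ and $a_Z\le a_Y$. Then $Z\succeq_2Y$ if and only if $d\ge0$. If $d>0$, then $D>0$ everywhere.*
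3. *$b_Z\le b_Y$, $b_Y>0$ and $a_Z>a_Y$. Then the equation*
$$p\,\Delta(p)=\int_0^p\Delta(t)\,dt \tag{13}$$
*has exactly one root $p^*\in(0,1)$. With $H=-\Delta(p^*)$ and $u^*=Q_Y(p^*)$, we have $H>0$ and*
$$Z\succeq_2Y\iff d\ge H\iff \mathsf E(u^*-Z)^+\le\mathsf E(u^*-Y)^+. \tag{14}$$

*In case 3, the common points of $F_Z^{(2)}$ and $F_Y^{(2)}$ are as follows.*

| Condition | Common points |
|---|---|
| $d>H$ | none |
| $d=H$ | one tangency, at $u^*$ |
| $0<d<H$ | two crossings, one on each side of $u^*$ |
| $d\le0$, $b_Z<b_Y$ | one crossing |
| $d\le0$, $b_Z=b_Y$ | none |

*Proof.* We have $D(-\infty)=0$ and $D(+\infty)=d$. The derivative $D'(u)$ has the sign of $d+\Delta(F_Y(u))$. For fixed $Y$ and $u$, the value $D(u)$ strictly increases when $Z$ is shifted to the right.

In case 1 we have $F_Z>F_Y$ near $-\infty$, either by S.2 or because $Z$ is distributed as a shifted dilation of $Y$. Case 2 follows from S.3, Jensen's inequality and the facts just listed.

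In case 3, S.2 gives $\Delta(1-)=\infty$. It also gives $\Delta(0+)=\infty$ if $b_Z<b_Y$. We claim that $\Delta(0+)=0$ if $b_Z=b_Y$.

In that situation, $Z$ has the law of $Y+V$, where $V$ is independent of $Y$ and distributed as $d+cA$ with $c>0$. Thus
$$\frac{F_Y(x)-F_Z(x)}{f_Y(x)}=\int_{\mathbb R}\big(\mathbf 1_{\{y\ge0\}}-F_V(y)\big)\frac{f_Y(x-y)}{f_Y(x)}\,dy .$$
By S.1 and S.2, the last quotient tends to $1$ as $x\to-\infty$, and for $x\le0$ it is at most $C(1+y^-)^{1+\nu}$. The variable $V$ is integrable and has a light left tail. By dominated convergence, the integral tends to $\mathsf EV=d$. So for every $d\ne0$, the function $d+\Delta$ has the sign of $d$ near $0$. This proves the claim.

Since $\int_0^1\Delta=0$, Theorem 1 now shows that $\Delta$ strictly decreases to a negative minimum at some $p_1\in(0,1)$, and then strictly increases. The function
$$J(p)=p\,\Delta(p)-\int_0^p\Delta(t)\,dt$$
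satisfies $J(0+)=0$, $J'=p\Delta'$ and $J(1-)=\infty$. Hence it has a unique zero $p^*$, and $p^*>p_1$. The average $p^{-1}\int_0^p\Delta$ has derivative $J/p^2$ and vanishes at $p=1$. Its value $-H$ at $p^*$ is therefore negative.

Let $d=H$. Then $Q_Z(p^*)=u^*$ and $\int_0^{p^*}Q_Z=\int_0^{p^*}Q_Y$. The identity $F^{(2)}(Q(p))=pQ(p)-\int_0^pQ$ gives $D(u^*)=0$. By the shape of $\Delta$, the function $D$ strictly rises from $0$, falls until $u^*$, and rises again. Hence $D>0$ except at $u^*$. Monotonicity in $d$ gives (14) and the first two rows of the table.

If $0<d<H$, or if $d\le0$ and $b_Z<b_Y$, then $D$ rises from $0$, falls to a negative value and rises to $d$. If $d\le0$ and $b_Z=b_Y$, it falls from $0$ and rises to $d$. This gives the remaining rows. □

**Remarks.**

1. In case 3, first order dominance is also decided at one level. It holds if and only if $Q_Z(p_1)\ge Q_Y(p_1)$.
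2. Theorem 1 is sharp. In the third row of the table, $F_Y-F_Z$ changes sign twice. Now start from this row with $b_Z=b_Y$ and increase $b_Z$ slightly. The signs $+,-,+$ of $D$ persist at three points, while $D$ becomes negative near $-\infty$. So without (6), both $D$ and $D'=F_Y-F_Z$ can change sign at least three times.
3. In case 3 with $b_Z=b_Y$ and $d=0$, the function $Q_Z(F_Y(x))-x$ tends to $0$ at $-\infty$, takes negative values, and tends to $+\infty$ at $+\infty$. It is neither convex nor concave. By rescaling, no two stable laws of index $\nu\in(1,2)$ with different skewness parameters in $(-1,1)$ are comparable in the order of [15].
4. The pair $Z\sim S_{1.5}(1,0.7,0)$, $Y\sim S_{1.5}(1,-0.8,2)$, simulated in [3, Section 4.2], falls in the fourth row. Its functions $F^{(2)}$ cross exactly once.

### 4.2. Exactness of the Approximation

We introduce the following assumptions.

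- **A.1** $\xi$ is a stable vector of index $\nu\in(1,2)$ with support $\mathbb R^n$. Its components may be dependent.
- **A.2** $Y$ is stable with the same index, and $b_Y>0$.
- **A.3** $X$ is a nonempty compact convex subset of $\{x:\sum_ix_i=1\}$, and $g_0$ is convex and continuous.

Let $a(x),b(x)$ be the tail scales of $x^\top\xi$, and put $d(x)=\mathsf Ex^\top\xi-\mathsf EY$. Up to a common constant, $a(x)$ and $b(x)$ are the $L^\nu$ norms of $s\mapsto(x^\top s)^\pm$ with respect to the spectral measure of $\xi$ [11, Section 2.3]. They are therefore convex and continuous.

Choose $d_0>0$ and $\bar a>\max\{a_Y,\max_Xa\}$. Put
$$\bar Z=\mathsf EY+d_0+\bar aA-b_YA',\qquad I_0=\operatorname{cl}\{u:\ F^{(2)}_{\bar Z}(u)>F^{(2)}_Y(u)\}. \tag{15}$$
By Theorem 2, $I_0$ is either empty or the compact interval between the two crossings of these functions.

**Theorem 3.** *Let Assumptions A.1, A.2 and A.3 hold.*

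1. *A portfolio $x\in X$ with $d(x)\ge d_0$ belongs to $X_{\mathbb R}$ if and only if $x\in X_{I_0}$ and $b(x)\le b_Y$.*

*Let, moreover, $x^*$ minimize $g_0$ on $X_{\mathbb R}$, with $d(x^*)>0$. Let $K$ be the set of thresholds at which the constraint is active at $x^*$. Then*

2. *$K$ contains at most one point, and*
$$\varphi(X_{\mathbb R})=\min\{g_0(x):\ x\in X_K,\ b(x)\le b_Y\};$$
3. *for every compact interval $I$, we have $\varphi(X_I)=\varphi(X_{\mathbb R})$ if and only if $\varphi(X_{I\cap K})=\varphi(X_{\mathbb R})$.*

*Proof.* The conditions in assertion 1 are necessary by case 1 of Theorem 2. Conversely, they imply $x^\top\xi\succeq_2\bar Z$ by case 2. Hence $F^{(2)}_{x^\top\xi}\le F^{(2)}_{\bar Z}\le F^{(2)}_Y$ outside $I_0$. This proves assertion 1. The bound on the size of $K$ follows from cases 2 and 3 of Theorem 2.

For every $u$, the function $x\mapsto\mathsf E(u-x^\top\xi)^+$ is strictly convex on $X$. Indeed, distinct $x,x'\in X$ are linearly independent, so the event $\{x^\top\xi<u<x'^\top\xi\}$ has positive probability by A.1.

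Let $I$ be compact, and let $x'\in X_{I\cap K}$ satisfy $g_0(x')<g_0(x^*)$. Put $x_t=(1-t)x^*+tx'$. By strict convexity, $x_{1/2}$ satisfies the constraints strictly on an open set $O\supset I\cap K$. By convexity, $x_t\in X_O$ for $0\le t\le1/2$. On the compact set $I\setminus O$, the point $x^*$ satisfies the constraints strictly. Consequently
$$x_t\in X_I\quad\text{and}\quad g_0(x_t)<g_0(x^*)\qquad\text{for all small }t>0. \tag{16}$$
Together with $X_{\mathbb R}\subset X_I\subset X_{I\cap K}$, this proves assertion 3.

For assertion 2, suppose that $x'\in X_K$, $b(x')\le b_Y$ and $g_0(x')<g_0(x^*)$. Take $d_0=d(x^*)/2$ and $I=I_0$. For small $t>0$ we have $d(x_t)\ge d_0$ and $b(x_t)\le b_Y$. By (16) and assertion 1, $x_t\in X_{\mathbb R}$. This contradicts the optimality of $x^*$. □

### 4.3. Estimates

We turn to the portfolio model of [3, Section 4.2]. Let the components $\xi_i$ be independent and stable of index $\nu\in(1,2)$, with means $\mu_i$ and tail scales $a_i,b_i>0$. Let $X$ be the unit simplex, $Y=y^\top\xi$ for a fixed $y\in X$, and $g_0(x)=-\sum_i\mu_ix_i$. Write $\vartheta$ for the vector of all parameters, including $\nu$, and $\varphi_\vartheta$ for the optimal value under the full constraint.

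**Theorem 4.** *Suppose that at $\vartheta_0$ some portfolio in $X_{\mathbb R}$ has a larger mean than $Y$. Then $\vartheta\mapsto\varphi_\vartheta$ is Lipschitz near $\vartheta_0$. Consequently, if $\hat\vartheta_N-\vartheta_0=O_P(N^{-1/2})$, then*
$$\varphi_{\hat\vartheta_N}-\varphi_{\vartheta_0}=O_P(N^{-1/2}).$$

Such estimates can be obtained from $N$ independent observations, for example by maximum likelihood applied to the components [2].

*Proof.* Let $\bar x$ be the midpoint of that portfolio and $y$. Here $b(x)$ is a weighted $\ell^\nu$ norm, so it is strictly convex on $X$. At $\vartheta_0$, the point $\bar x$ therefore satisfies $b(\bar x)<b_Y$ and $d(\bar x)>0$. It also satisfies every inequality in (1) strictly.

The functions $a(x)$, $b(x)$, $d(x)$ and $\mathsf E(u-x^\top\xi)^+$ are locally Lipschitz in $\vartheta$, uniformly in $x\in X$ and $u\in\mathbb R$. Only the last one needs an argument. It is Lipschitz in the means. For the other parameters, use
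$$2\,\mathsf E(u-Z)^+=u-\mathsf EZ+\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\mathsf Ee^{it(Z-u)}}{t^2}\,dt .$$
The derivatives of the characteristic function in these parameters are bounded by $Ct^\nu(1+|\log t|)e^{-ct^\nu}$. This is integrable against $t^{-2}dt$, locally uniformly in $\nu>1$.

Fix $\bar a$ as in (15). Choose $d_0\in(0,d(\bar x))$ so small that, at $\vartheta_0$, the pair $\bar Z,Y$ falls in the third row of the table. Then $F_Y^{(2)}-F_{\bar Z}^{(2)}$ has signs $+,-,+$ at some points $u_1<u_2<u_3$. These signs persist near $\vartheta_0$. By Theorem 2, $I_0\subset I:=[u_1,u_3]$ for all such $\vartheta$.

Near $\vartheta_0$, consider the convex constraints
$$x\in X_I,\qquad b(x)\le b_Y,\qquad d(x)\ge d_0 .$$
The point $\bar x$ satisfies them with a uniform positive slack. By assertion 1 of Theorem 3, the minimum of $g_0$ under them is $\varphi_\vartheta$. If $x$ satisfies them at $\vartheta$, then $(1-t)x+t\bar x$ satisfies them at $\vartheta'$ for $t=C\|\vartheta-\vartheta'\|$, with a fixed constant $C$. Hence $\varphi_{\vartheta'}\le\varphi_\vartheta+C'\|\vartheta-\vartheta'\|$. Exchanging $\vartheta$ and $\vartheta'$ completes the proof. □

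## 5. Conclusion

For two stable laws with a common index, either one is a convolution factor of the other, or their distribution functions cross at most twice. When the means are finite, this settles second order dominance in every case, with at most one threshold to check. Under the assumptions of Theorem 3, a relaxation to an interval is exact only when a relaxation to at most one of its points is already exact. For portfolios whose mean exceeds that of the benchmark by at least $d_0$, the interval (15) together with the tail inequality loses nothing.

We have not proved an upper bound on the number of crossings when both tail scales of one law are strictly larger. At least three can occur in that case, but their number does not affect dominance. Laws with different indices are not treated. Theorem 4 concerns a fitted stable model and makes no claim about the estimate based on the empirical measure.
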